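\documentclass[compsoc]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{xspace}
\usepackage{tikz}

\newcommand{\ap}{\emph{a posteriori}\xspace}
\newcommand{\W}{\mathsf{W}}
\newcommand{\B}{\mathsf{B}}
\newtheorem{theorem}{Theorem}

\title{A Short Proof That Indicator Node Selection Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An indicator node is an extra node placed on an edge of a colored directed graph to help an observer work out, from colors alone, where an agent has been. Chilenski, Cybenko, Dekine, Kumar, and Raz proved that it is NP-complete to decide whether indicator nodes on a permitted set of edges can make a graph partly \ap observable. This paper gives a short proof of their theorem by reduction from graph coloring. Each vertex is replaced by one directed path with some return edges, and no other gadget is needed. The construction uses two colors, and a single argument applies whether the indicator nodes reuse one of these colors or have a new one. The same idea shows that it is NP-complete to obtain observability, partial observability, or trackability with indicator nodes, questions which the earlier work left open.
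\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{uppose} that an agent walks through a known directed graph, and that an observer is told only the color of each node it visits. If two walks can continue forever, always showing the same color but never occupying the same node, then the observer may never learn any of the agent's positions. One remedy is to insert \emph{indicator nodes} on some edges so that such walks look different. This has been used, for example, to make the execution of a program easier to follow from its radio emissions \cite{spie}.

Chilenski et al.\ showed that deciding whether this remedy can succeed is NP-complete \cite[Theorem~1]{source}. The present work gives a simpler proof. We assign to each vertex of an undirected graph a short color sequence which indicator nodes can alter, and we arrange for two of these sequences to be confusable only when their vertices are adjacent. A successful placement of indicator nodes is then the same thing as a proper vertex coloring.

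Section~\ref{sec:bg} fixes the terminology and describes the earlier reductions. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:other} applies the construction to other observability classes, and Section~\ref{sec:conc} concludes.

\section{Background and Previous Work}
\label{sec:bg}

\subsection{Definitions: Colored Graphs, Cycles, and Indicator Nodes}
A \emph{colored graph} $G=(V,E,L,\Phi)$ is a finite directed graph $(V,E)$ with a map $L:V\to\Phi$ giving each node a color. A \emph{cycle} is a closed walk repeated forever, that is, a periodic map $\pi:\mathbb{Z}\to V$ with $(\pi(t),\pi(t+1))\in E$ for all $t$. Cycles $\pi_1$ and $\pi_2$ have the \emph{same coloring} if $L(\pi_1(t))=L(\pi_2(t))$ for all $t$. They are \emph{separated} if $\pi_1(t)\neq\pi_2(t)$ for all $t$. Note that separated cycles may use the same node at different times.

As in \cite{source,jb}, a graph is \emph{partly a posteriori observable} if it has no separated cycles with the same coloring. Equivalently, every sufficiently long observation determines the agent's node at one or more past times.\footnote{The proof below does not use this equivalence, but it is quickly checked. Separated cycles with the same coloring give arbitrarily long observations which determine no position. Conversely, take an observation of length $T>|V|^2$ which determines no position, and draw the walks consistent with it as paths in a layered graph on $V\times\{1,\dots,T\}$. No node lies on all of these paths, so Menger's theorem gives two which are disjoint. They visit some ordered pair of nodes twice, and so contain separated cycles with the same coloring.}

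\emph{Inserting an indicator node} on an edge $(x,y)$ replaces the edge by a path $x\to z\to y$ through a new node $z$. Each edge receives at most one indicator node. Their colors are taken from a fixed, finite, nonempty set $P$. The problem in \cite{source} is the case $|P|=1$, where the one color may be either new or already present in $G$.

\subsection{Earlier Reductions}
Jungers and Blondel studied the problem of coloring an uncolored graph so as to make it observable or partly observable \cite{jb}. They proved one version NP-complete by reduction from 3-colorability, and another by reduction from the Monochromatic Triangle Problem. Graph coloring has also been used to show that sensor minimization for filters is NP-hard \cite[Theorem~5.5]{saberifar}.

The proof in \cite{source}, which is the only earlier proof of the theorem that we know of, adapts the second reduction of \cite{jb}. It creates three nodes for each triangle and joins them to gadgets for the triangle's edges. A pigeonhole argument handles one direction, and an explicit placement on the connecting edges handles the other. Three binary trees identify the triangles, and two long chains synchronize the observer.

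We keep two ideas from these papers: an indicator node can record a choice of color \cite{source}, and a recognizable pattern can force two walks into step \cite{jb,source}. The closing section of \cite{source} also relates separated cycles to chromatic numbers, though not for the purpose of proving hardness. What is new here is the construction, which needs none of the triangles, copies, trees, or separate synchronizing chains.

For the main theorem we rely on one outside result: for each fixed $k\geq3$, it is NP-complete to decide whether a simple undirected graph has a proper vertex coloring with at most $k$ colors \cite[Problem~GT4]{gj}.

\section{Indicator Node Selection Is NP-Complete}
\label{sec:main}
The decision problem of \cite{source} is the following.
\begin{quote}
\emph{Indicator Node Selection Problem}: The input is a colored graph $G$ and a set $F$ of its edges. Decide whether some insertion of indicator nodes, confined to edges of $F$, makes $G$ partly \ap observable.
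\end{quote}

Write $\W$ and $\B$ for the colors white and black.

\begin{theorem}
\label{thm:main}
For every choice of $P$, the Indicator Node Selection Problem is NP-complete, even when every node of $G$ is white or black.
\end{theorem}

The set $P$ may contain white, black, or colors absent from $G$, so both existing and new indicator colors are covered. No bound is placed on the number of edges of $F$ that are used.

\begin{proof}
For membership in NP, guess the insertions and form the pair graph of \cite{jb}. Its nodes are the ordered pairs of distinct nodes with the same color,\footnote{If nodes may carry several colors, use the pairs which share a color.} and $(x,y)\to(x',y')$ is an edge when $x\to x'$ and $y\to y'$ are edges. A cycle in the pair graph is exactly a pair of separated cycles with the same coloring, so it suffices to test this graph for acyclicity.

For hardness, consider the words that can be read along a path of three white nodes after indicator nodes are inserted on any of its two edges:
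\begin{gather*}
S=\bigl\{\W x\W y\W \;:\; x,y\in P\cup\{\varepsilon\}\bigr\},
\end{gather*}
where $\varepsilon$ is the empty word. The number $k=|S|$ is a constant, and $k\geq3$ because $S$ has words of lengths 3, 4, and 5. We reduce from $k$-colorability.

\emph{Step 1: The construction.}
Let $H$ be a simple undirected graph with $m$ edges, and number these edges $2,\dots,m+1$. For each vertex $v$ of $H$, put into $G$ a separate directed path
\begin{gather*}
\underbrace{a_v\to b_v\to c_v}_{\text{white}}\to
\underbrace{v_1\to v_2\to\dots\to v_{m+1}}_{\text{black}},
\end{gather*}
and add a \emph{return edge} $v_j\to a_v$ for each edge $j$ of $H$ incident with $v$ (see Figure~\ref{fig:path}). Let $F$ consist of all the edges $a_v\to b_v$ and $b_v\to c_v$. This takes polynomial time.

After any insertion, let $w_v$ be the word read along the path from $a_v$ to $c_v$, inclusive. The words $w_v$ can be chosen independently and arbitrarily from the $k$-element set $S$. It therefore suffices to show that the modified graph has separated cycles with the same coloring if and only if $w_u=w_v$ for some edge $uv$ of $H$.

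Call a trip from $a_v$ along the path to the tail $v_j$ of a return edge a \emph{lap}. It emits the word $w_v\B^j$. Every cycle is a concatenation of laps, since the graph without its return edges is acyclic.

\emph{Step 2: Equal words on an edge give separated cycles.}
Suppose that edge $j$ joins $u$ and $v$, and that $w_u=w_v$. The laps ending at $u_j$ and at $v_j$ emit the same word and have no node in common. Repeating them gives separated cycles with the same coloring.

\emph{Step 3: Separated cycles give equal words on an edge.}
Take separated cycles with the same coloring. Every word in $S$ begins and ends with $\W$ and does not contain $\B\B$, while every lap ends with $\B\B$. Hence a lap begins exactly when a $\W$ follows $\B\B$, and so the two cycles begin their laps at the same times.

Consider two simultaneous laps, starting at $a_u$ and $a_v$. We have $u\neq v$ because the cycles are separated, and
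\begin{gather}
w_u\B^i=w_v\B^j \label{eq:lap}
\end{gather}
for some edge $i$ incident with $u$ and some edge $j$ incident with $v$. Since $w_u$ and $w_v$ end with $\W$, it follows that $i=j$ and $w_u=w_v$. Thus edge $j$ joins $u$ and $v$, as required.
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[>=stealth,
  wn/.style={circle,draw,minimum size=6mm,inner sep=0pt},
  bn/.style={rectangle,fill=black,text=white,minimum size=5.5mm,inner sep=0pt}]
\node[wn] (a) at (0,0) {$a_v$};
\node[wn] (b) at (1.2,0) {$b_v$};
\node[wn] (c) at (2.4,0) {$c_v$};
\node[bn] (v1) at (3.6,0) {$v_1$};
\node[bn] (v2) at (4.8,0) {$v_2$};
\node[bn] (v3) at (6.0,0) {$v_3$};
\node[bn] (v4) at (7.2,0) {$v_4$};
\draw[->,dashed] (a) -- (b);
\draw[->,dashed] (b) -- (c);
\draw[->] (c) -- (v1);
\draw[->] (v1) -- (v2);
\draw[->] (v2) -- (v3);
\draw[->] (v3) -- (v4);
\draw[->] (v2.north) to[bend right=25] (a.north);
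\draw[->] (v4.south) to[bend left=20] (a.south);
\end{tikzpicture}
\caption{The path for a vertex $v$ incident with edges 2 and 4, when $m=3$. The dashed edges belong to $F$. The two laps emit $w_v\B^2$ and $w_v\B^4$.}
\label{fig:path}
\end{figure}

As an illustration, take $P=\{\W\}$. Then $S=\{\W^3,\W^4,\W^5\}$, and the color of a vertex $v$ is just the number of indicator nodes on its path: zero, one, or two. With a single indicator color other than white, the position of a lone indicator node is visible as well, and $k=4$.

The theorem does not ask for $G$ to be connected, but this is easy to arrange. Number the vertices of $H$ from 1 to $n$. Append $r$ further black nodes to the path of the $r$th vertex, and join the last of them to the first node of the next vertex's path, in cyclic order. The graph is now strongly connected. The $r$th vertex gains a lap ending in exactly $m+1+r$ black nodes, and no lap of another vertex ends this way. A new lap therefore cannot occur in \eqref{eq:lap} with $u\neq v$, and the proof goes through as before.

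\section{Other Observability Classes}
\label{sec:other}
The complexity of reaching other classes with indicator nodes was left open in \cite{source}. The classes in question are these:
\begin{itemize}
\item A graph is \emph{observable} if, for some $T$, the colors of any walk with at least $T$ nodes determine its last node \cite{jb}.
\item A graph is \emph{partly observable} if, for some $T$, every walk with $T$ nodes has an initial segment whose colors determine the last node of that segment \cite{jb}.
\item A graph is \emph{trackable} if the number of walks consistent with an observation is bounded by a polynomial in its length. This holds if and only if there are no two distinct cycles with the same coloring which are at the same node at some time \cite{crespi}, \cite[Section~4.3]{source}.
\item A graph is \emph{semi-unifilar} if no node has two out-neighbors of the same color \cite{source}.
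\end{itemize}

\begin{theorem}
\label{thm:other}
For every choice of $P$, the Indicator Node Selection Problem remains NP-complete on white and black graphs if the goal is changed to observable, partly observable, or trackable. If the goal is semi-unifilar, the problem can be solved in polynomial time.
\end{theorem}

The first two cases use the construction of Section~\ref{sec:main} unchanged, and the third merges its nodes $a_v$ into one. The details are given in the Appendix.

\section{Conclusions and Future Work}
\label{sec:conc}
This paper has shown that indicator node selection contains graph coloring in a direct way. A lap spells out the color of a vertex and then the number of an incident edge, so laps of different vertices look alike precisely at an improperly colored edge. This observation proves the theorem of \cite{source} for every indicator color, and it extends to the other classes considered there.

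Both our reduction and the original one depend on forbidding insertions outside $F$. A natural next question is whether the problem stays hard when every edge is available.

\section*{Appendix: Proof of Theorem~\ref{thm:other}}
Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\begin{proof}
Observability and partial observability can be tested in polynomial time \cite[Theorem~2]{jb}. (That result concerns colored edges. Giving each edge the color of its head changes $T$ by at most one.) Trackability can also be tested in polynomial time \cite{crespi}. Hence these three problems are in NP.

\emph{Observable and partly observable.}
Let $G'$ be obtained by any insertion from the graph of Step~1, and let $N$ be its number of nodes. A node of $G'$ with two out-neighbors is some $v_j$, and these out-neighbors are the black node $v_{j+1}$ and the white node $a_v$. So two walks with the same colors stay together once they meet.

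If $G'$ has no separated cycles with the same coloring, then two walks with the same colors must meet within their first $N^2+1$ nodes, since otherwise they would repeat a pair of distinct nodes. Thus $G'$ is observable, and hence partly observable. If $G'$ does have such cycles, then no segment of their common color sequence determines a node, and $G'$ has neither property. Both properties therefore coincide on $G'$ with partial \ap observability, and the reduction of Theorem~\ref{thm:main} applies.

\emph{Trackable.}
In Step~1, merge all the nodes $a_v$ into a single white node $a$. The words $w_v$ can still be chosen independently from $S$. Every cycle is still a concatenation of laps, all of which now start at $a$.

If $w_u=w_v$ for some edge $uv$ of $H$, then the cycles of Step~2 are distinct, have the same coloring, and meet at $a$, so the graph is not trackable. Suppose instead that $w_u\neq w_v$ for every edge $uv$. The word $w_v\B^j$ then determines its lap, because it gives the edge $j$ and distinguishes the two ends of that edge. As in Step~3, cycles with the same coloring begin their laps at the same times. They are therefore identical, and the graph is trackable. Thus trackability can be obtained if and only if $H$ is $k$-colorable.

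\emph{Semi-unifilar.}
An indicator node has only one out-neighbor, and inserting it changes the out-neighbors of only one original node. The original nodes can therefore be treated independently. At a node $x$, each edge $(x,y)$ can present the color $L(y)$ or, if it belongs to $F$, any color in $P$. We must choose distinct colors for the edges leaving $x$. This is a bipartite matching problem, which can be solved in polynomial time.
\end{proof}

\end{document}
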